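# A short proof of the Σ₃ addition of floating point expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boldo, Daumas, Moreau-Finot and Théry verified in Coq an algorithm that sums a stream of floating point numbers exactly and delivers the result most significant part first. We give a short proof, from the definitions, of their two central theorems. One describes a step of the operator Σ₃ and the other a whole addition. The setting is theirs: radix 2, precision $p\ge2$, rounding to nearest, no overflow, and inputs sorted by exponent.

A single divisibility argument yields all the clauses of the first theorem, and a single identity then yields the second. The constants also improve. For $n$ inputs, each output is at most $n/(2^p-2)$ times the previous one in magnitude, where the original bound is $(6n+6)/(2^p-2-6n)$.

## Introduction

We begin with a small computation, then recall what is known and say what is new.

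### Motivation

Let us add 256, 16, 1, 15 and 15 with four-bit significands and two registers. After three terms, the operator studied here cannot keep the total 273 in its registers. It outputs 256 and retains 17. The last two terms raise this to 47, which is output as 48 and −1.

No information is lost, but 256 was released before the end of the input was seen. This is useful only if the later outputs are sure to be much smaller. That guarantee is the main result of [1].

### Prior art

**The original proof.** Theorem 12 of [1] describes one step of Σ₃. Its proof estimates two rounding errors separately. It excludes cancellation by a corollary of Sterbenz's lemma, makes a second-order estimate, and follows exponents with a theorem on the representations of an exact sum. These ingredients and the three-operation exact sum occupy Theorems 3 to 9 of [1].

Theorem 13 of [1] treats the whole addition, by an induction that also bounds the tails of the output. Both proofs are sketched in print. The order of the exponents, the early exit clause and the final constant are left to the Coq development. We know of no later proof of these two theorems.

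**The last nonzero bit.** Reasoning on the weight of the last nonzero bit is a standard method for expansions; see Shewchuk [6] and Fabiano, Muller and Picot [3]. The argument closest to ours is in Yang [7, Lemmas 3.1 and 3.5], which concerns the VecSum algorithm. There, a rounding error is bounded by a power of two that divides both operands of the next addition. Inequality (3) below adapts this idea to Σ₃.

**Exact sums.** The facts in our Lemma 1 are classical. The three-operation algorithm is analysed by Dekker [2], and forms of the condition we use for it appear in [1, 4, 8]. We prove them again so that nothing is borrowed.

### Contributions

We compare the two rounding errors of Σ₃ with each other instead of estimating each one: *if the second is nonzero, the first is no larger*. The inequality behind this gives the error bounds, the order of the exponents and the early exit of the last sum. Sterbenz's lemma, the representation theorem and the second-order estimate are no longer needed. For the whole addition, we compare two consecutive outputs directly and never bound a tail.

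Section 1 contains the definitions and one lemma. Sections 2.1 and 2.2 prove Theorems 12 and 13 of [1] with smaller constants. Section 2.3 contains two complements, on which these proofs do not depend. Our proofs have not been machine checked.

## 1 Definitions and basic properties

### 1.1 Floating point numbers

Fix $p\ge2$ and $e_{\min}\ge 0$, and put $N=2^p$. In the notation of [1], $n_{\max}=N-1$ and $\mathrm{ulp}=2/N$. A **float** is a number $m2^e$ with integers $|m|\le N-1$ and $e\ge-e_{\min}$. We call $e$ an **amplitude** of this float; a float may have several. As in [1], underflow is gradual and there is no upper bound on $e$.

The radix is 2. The statement of Theorem 12 in [1] uses the letter $\beta$, but its proof relies on results for radix 2, and its early exit clause fails in radix 10 by an example in [1, §1.2].

For a multiple $x$ of $2^{-e_{\min}}$, let $\omega(x)$ be the largest power of two of which $x$ is an integer multiple, with $\omega(0)=\infty$. This quantity is often written $\mathrm{uls}(x)$. Clearly

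$$\omega(x\pm y)\ge\min(\omega(x),\omega(y)),\qquad \omega(x)\le|x|\ \text{ if } x\ne0. \tag{1}$$

For $x\neq0$ the integer $x/\omega(x)$ is odd, while $N$ is even. Hence

$$x\text{ is a float}\iff |x|\le N\omega(x)\iff |x|<N\omega(x). \tag{2}$$

In particular, $\log_2\omega(x)$ is an amplitude of every nonzero float $x$.

### 1.2 Exact sums

The **exact sum** of two floats is the pair $(s,t)=S(x,y)$, where $s$ is a float nearest to $x+y$ and $t=x+y-s$. Ties may be broken in any way. The **early exit**, also known as Fast2Sum, tries to obtain $t$ as $y\ominus(s\ominus x)$, where $\ominus$ is the rounded subtraction.

**Lemma 1 (Exact sum).** *Let $x,y$ be floats and $(s,t)=S(x,y)$.*

*(a) If $t\ne0$, there is a power of two $h$, called the **half gap** of the sum, such that*
$$|t|\le h,\qquad 2h\le\omega(s),\qquad Nh\le|s|,\qquad Nh<|x+y|.$$

*(b) Both $\omega(s)$ and $\omega(t)$ are at least $\min(\omega(x),\omega(y))$.*

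*(c) $|t|\le\min(|x|,|y|)$, and $t$ is a float.*

*(d) If $|y|<N\omega(x)$, the early exit returns $t$.*

*Proof.* Everything is immediate if $t=0$, so assume that $x+y$ is not a float.

(a) By (2), $Nh<|x+y|<2Nh$ for some power of two $h\ge2^{-e_{\min}}$. By (2) again, the floats in $[Nh,2Nh]$ are exactly the multiples of $2h$, both ends included. So $|s|$ is a multiple of $2h$ nearest to $|x+y|$.

(b) The number $x+y$ is not a multiple of $2h$, so $\omega(s)>\omega(x+y)$. Apply (1) to $x+y$ and then to $t=(x+y)-s$.

(c) The floats $x$ and $y$ are no closer to $x+y$ than $s$ is, which gives the bound. If, say, $\omega(y)\le\omega(x)$, then $|t|\le|y|\le N\omega(y)\le N\omega(t)$, and (2) applies.

(d) It suffices that $d=s-x=y-t$ be a float, since both subtractions are then exact. Let $g=\min(\omega(x),\omega(y))$. Then $d$ is a multiple of $g$, and $|y|\le(N-1)g$. If $h\le g$, then $|d|\le Ng$ and (2) applies. If $h\ge2g$, then $|x|>Nh-Ng\ge Nh/2$, so $\omega(x)\ge h$ by (2). Thus $d=s-x$ is a multiple of $h$ with $|d|\le2|y|\le Nh$, and (2) applies again. □

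## 2 The Σ₃ operator and the addition

### 2.1 One step

The operator Σ₃ maps three floats $(a,b,c)$ to three floats $(a',b',c')$ with the same total:

$$(u,v)=S(b,c),\qquad (a',w)=S(a,u),\qquad (b',c')=S(w,v).$$

**Theorem 1 (One step).** *Let $a,b,c$ be floats with amplitudes $e_a\ge e_b\ge e_c$.*

*(i) The floats $a',b',c'$ have amplitudes $e'_a\ge e'_b\ge e'_c=e_c$.*

*(ii) If $c'\ne0$, then*
$$|b'+c'|\le\frac2N|a'|\qquad\text{and}\qquad 2^{e_c}\le\frac1{N^2}|a'|.$$

*(iii) If $a=0$ or $|b|+(N-1)2^{e_c}\le(N-1)2^{e_a}$, the early exit is correct for all three sums.*

The factors in (ii) are $\mathrm{ulp}$ and $\mathrm{ulp}^2/4$. Theorem 12 of [1] is the same statement with the larger factors $3\,\mathrm{ulp}$ and $3\,\mathrm{ulp}^2/(2-\mathrm{ulp})$.

*Proof.* Put $q=2^{e_c}$. By Lemma 1(b), all the numbers computed are multiples of $q$. The key inequality is

$$|v|\le\min(\omega(a'),\omega(w)). \tag{3}$$

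To prove it, assume $v\ne0$ and let $h_1$ be the half gap of the first sum. We have $Nh_1<|b+c|<2N2^{e_a}$. Since $h_1$ is a power of two, $h_1\le2^{e_a}\le\omega(a)$. Also $h_1\le\omega(u)$. So $h_1$ divides $a$ and $u$, and therefore $a'$ and $w$. As $|v|\le h_1$, (3) follows.

If $w\ne0$, let $h_2$ be the half gap of the second sum. Then (3) gives $|v|\le|w|\le h_2$, so

$$|w+v|\le2h_2\le\min\left(\omega(a'),\ \tfrac2N|a'|\right). \tag{4}$$

(i) We have $|c'|\le|v|\le|c|$, so $e_c$ is an amplitude of $c'$. Next, $|b'|\le\omega(a')$. For $w=0$ this is (3), as $b'=v$. For $w\ne0$ it follows from (4), as $2h_2$ is a float. Hence $q\le\omega(b')\le\omega(a')$ if $b'\ne0$, and $q\le\omega(a')$ in any case. Give $b'$ and then $a'$ the amplitude $\log_2\omega$ if it is nonzero, and the amplitude of its right neighbour if it is zero.

(ii) If $c'\ne0$, then $w+v=b'+c'$ is not a float. So $w\ne0$, and (4) is the first bound. A multiple of $q$ that is not a float exceeds $Nq$ in magnitude, so $Nq<2h_2$. These are powers of two, hence $Nq\le h_2\le|a'|/N$.

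(iii) We use Lemma 1(d). For the first sum, $|c|<Nq\le N\omega(b)$. For the third, $|v|<N\omega(w)$ by (3). The second is trivial if $a=0$. Otherwise the hypothesis bounds $|b+c|$ by the float $(N-1)2^{e_a}$, so $|u|\le(N-1)2^{e_a}<N\omega(a)$. □

### 2.2 Addition

The addition operator reads floats $x_1,\dots,x_n$ and holds a pair $(a,b)$, initially $(0,0)$. For each input $c$ it computes $(a',b',c')=\Sigma_3(a,b,c)$.

- If $c'=0$, the new pair is $(a',b')$.
- If $c'\ne0$, it outputs $a'$ and the new pair is $(b',c')$.

At the end of the input it outputs the two components of $S(a,b)$. The text of [1] does not detail this last action. Section 2.3 shows that one may equally well output $a$ and $b$ as they stand.

**Theorem 2 (Addition).** *Let $n\ge1$, and let $x_1,\dots,x_n$ be floats with amplitudes $e_1\ge\dots\ge e_n$. The operator outputs at most $n+1$ floats $y_1,y_2,\dots$, their sum is $x_1+\dots+x_n$, and*
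$$|y_{i+1}|\le\frac{n}{N-2}\,|y_i|\qquad\text{for all } i.$$

Theorem 13 of [1] has the factor $(6n+6)/(N-2-6n)$ and requires it to lie between 0 and 1. It follows from Theorem 2, which needs no upper bound on $n$.

*Proof.* Give the two initial zeros the amplitude $e_1$. By Theorem 1(i), either choice of the new pair has ordered amplitudes, both at least that of the input just read. So Theorem 1 applies at every step. Every step preserves the total.

In the first two steps $b=0$, so $v=0$ and nothing is output. There are therefore at most $\max(n,2)$ outputs. For $n=1$ they are $x_1$ and $0$. Assume from now on that $n\ge2$.

Let $r_i$ be the total that the operator still holds just after it outputs $y_i$. Then

$$|r_i|\le\tfrac2N|y_i|. \tag{5}$$

This is Theorem 1(ii) inside the loop and Lemma 1(a) for the last output but one. For the last output, $r_i=0$.

Let $k$ inputs be read between the outputs $y_i$ and $y_{i+1}$, so that $k\le n-2$. If $k>0$, then $y_i$ was output by a step of the loop, with some input $c$. By Theorem 1(ii), every later input has magnitude less than $N2^{e_c}\le|y_i|/N$. Now

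$$y_{i+1}+r_{i+1}=r_i+(\text{sum of these $k$ inputs}).$$

Applying (5) on both sides gives
$$\left(1-\frac2N\right)|y_{i+1}|\le\frac{2+k}{N}|y_i|\le\frac nN|y_i|. \qquad\square$$

The same proof applies if the loop starts from the pair $(0,x_1)$ or $(x_1,x_2)$ and reads the remaining inputs.

### 2.3 Complements

**Cheaper implementations.** Call a pair of floats $(a,b)$ **faithful** if $b=0$, or if some power of two $g$ satisfies
$$|b|<2g\le\omega(a)\qquad\text{and}\qquad Ng<|a+b|.$$
By Lemma 1(a), the result of an exact sum is faithful.

**Proposition 3 (Stored pairs).** *Under the hypotheses of Theorem 2, every pair held by the operator started from $(0,0)$ is faithful. Consequently Theorem 2 remains true if the last pair is output unchanged, and the early exit is correct for every sum of the run.*

*Proof.* We argue by induction, with the notation of Theorem 1. If $c'\ne0$ or $v=0$, the new pair is the result of an exact sum. So assume $c'=0$ and $v\ne0$. The new pair is $(a',v+w)$, with total $\sigma=a+b+c$.

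We have $q\le|v|\le h_1$. As $b+c$ is a multiple of $q$ and $|b+c|>Nh_1$,
$$|b|\ge Nh_1+q-(N-1)q\ge2h_1.$$
So the witness $g$ of the pair $(a,b)$ is at least $2h_1$. It follows that $2h_1$ divides $a$ and $u$, hence also $a'$ and $w$, and that $|\sigma|>Ng-Nq\ge Nh_1$.

If $w=0$, then $h_1$ is a witness for the new pair. If $w\ne0$, then $2h_1\le|w|\le h_2$, so $|v+w|<2h_2\le\omega(a')$. Moreover $|a+u|>Nh_2$, and both sides are multiples of $2h_1$. Hence $|\sigma|\ge Nh_2+2h_1-|v|>Nh_2$, and $h_2$ is a witness.

In a faithful pair with $b\ne0$, $|a|$ is a multiple of $2g$ that exceeds $Ng-2g$. So $|a|\ge Ng$ and $|b|\le2|a|/N$. This is (5), which is all that the proof of Theorem 2 requires of the last pair.

Finally, consider a step with $a\ne0$, and take $2^{e_a}=\omega(a)$. The condition of Theorem 1(iii) is clear if $b=0$. Otherwise $q\le|b|<\omega(a)$, so $q\le\omega(a)/2$ and
$$|b|+(N-1)q\le\tfrac{N+1}2\,\omega(a)\le(N-1)\,\omega(a).$$
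If the closing sum is performed, Lemma 1(d) applies to it because $|b|<\omega(a)$. □

**Sharpness.** Break ties to even and let $3\le n\le N/2$. Take the inputs $N^2$, $N$, $1$, followed by $n-3$ copies of $N-1$, with amplitudes $p+1,1,0,\dots,0$. The third step returns $(N^2,N,1)$. So $y_1=N^2$, and the second bound of Theorem 1(ii) is attained.

The total held afterwards increases to $T=(n-2)(N-1)+2<N^2/2$. By Theorem 1(ii), another output in the loop would need a total of at least $(1-2/N)N^2\ge N^2/2$. So $y_2$ is a float nearest to $T$, and
$$\frac{y_2}{y_1}\ge\left(1-\frac1N\right)^2\frac{n-2}{N}.$$
Thus the coefficient of $n/N$ in Theorem 2 is asymptotically optimal.

## Conclusion

In radix 2 with rounding to nearest, the correctness of the Σ₃ addition rests on inequality (3): the error of the first sum is at most a power of two that divides both results of the second. An output can then occur only when every remaining input is smaller than it by a factor $2^p$, and conservation of the total does the rest. The argument uses only triangle inequalities and divisibility by powers of two.

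## References

[1] S. Boldo, M. Daumas, C. Moreau-Finot and L. Théry. Computer validated proofs of a toolset for adaptable arithmetic. arXiv:cs/0107025, 2001.

[2] T. J. Dekker. A floating-point technique for extending the available precision. *Numerische Mathematik* 18(3):224–242, 1971.

[3] N. Fabiano, J.-M. Muller and J. Picot. Algorithms for triple-word arithmetic. *IEEE Transactions on Computers* 68(11):1573–1583, 2019.

[4] C.-P. Jeannerod and P. Zimmermann. FastTwoSum revisited. *IEEE Symposium on Computer Arithmetic*, 2025.

[5] P. H. Sterbenz. *Floating-Point Computation*. Prentice-Hall, 1974.

[6] J. R. Shewchuk. Adaptive precision floating-point arithmetic and fast robust geometric predicates. *Discrete & Computational Geometry* 18(3):305–363, 1997.

[7] Y. Yang. A note on the renormalization of floating-point expansions. arXiv:2611.35409, 2026.

[8] Y. Yang, X. Lyu, S. He, X. Lu, J. Qi and Z. Li. On the robustness of double-word addition algorithms. arXiv:2404.05948, 2024.
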